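\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\swapnumbers
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{openproblem}[equation]{Open Problem}

\renewcommand{\det}{\mathrm{det}}
\newcommand{\ec}{\textup{\textsf{ec}}}
\newcommand{\dc}{\textup{\textsf{dc}}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\title{Homogeneous algebraic branching programs for the determinant\\ need almost cubically many edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every homogeneous algebraic branching program (ABP) for the $n\times n$ determinant has $\Omega(n^3/\log n)$ edges, over every nonzero commutative ring.
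The edges may carry arbitrary linear forms, and edges with constant labels are not counted.
Over a field with matrix multiplication exponent $\omega$, a recent construction of Ikenmeyer can be implemented with $n^{\omega+1+o(1)}$ such edges, so the exponent $3$ is optimal if $\omega=2$.

The bound follows from a converse to the Laplace expansion:
if the determinant lies in the ideal generated by $r$ forms of degree $k$ that are polynomials in the same $m$ linear forms, then $r\geq\frac12(n^2/(20m))^k$.
This theorem also gives $\Omega(n^3/(\Delta+\log n))$ edges for unlayered ABPs with affine labels and formal degree at most $n+\Delta$.
Over fields, both bounds hold for border complexity.
We obtain no superquadratic bound on the number of vertices, and none for ABPs of unrestricted formal degree.

We also answer a question of Ikenmeyer in the negative: over commutative rings with nilpotent elements, the ABP width of a quadratic form can be quadratic in its determinantal complexity.
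\end{abstract}

\noindent{\footnotesize\textbf{Keywords:} determinant, characteristic polynomial, algebraic branching programs, lower bounds, Laplace expansion, Hilbert series}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $X_n=(x_{a,b})$ be an $n\times n$ matrix of variables. The determinant $\det_n=\det(X_n)$ is the constant term of the characteristic polynomial
\begin{equation}\label{eq:charpoly}
\det(\lambda I_n+X_n)\ =\ \sum_{d=0}^n\chi_{n,d}\,\lambda^{n-d},
\end{equation}
in which $\chi_{n,d}$ is the sum of the principal $d\times d$ minors.
All $\chi_{n,d}$ have small algebraic branching programs (ABPs) that work over every commutative ring \cite{Ber84,Tod92,Val92,MV97}.
The ABP of Mahajan and Vinay \cite{MV97} has about $n^3$ vertices.
Ikenmeyer \cite{Ike25} recently lowered this to about $n^3/3$ by computing the gradients of the $\chi_{n,d}$, and he asked whether linear width, and hence quadratic size, is possible.
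The published ABP lower bounds for $\det_n$ that we know of are quadratic, for vertices as well as for edges. This is only linear in the number of variables.
In this paper we prove an almost cubic lower bound on the number of edges, in the homogeneous model of \cite{Ike25}.

\paragraph{Commutative rings}
Throughout, $R$ is a nonzero commutative ring and $F$ is a field.
We write $R[\bx]_d$ for the module of forms of degree $d$.
An ABP for $\chi_{n,d}$ over $R$ can be reduced modulo a maximal ideal, so a lower bound for $\chi_{n,d}$ that holds over all fields holds over all $R$.

Over a field we also allow limits.
An \emph{approximation} of $f\in F[\bx]$ is a polynomial in $F[[\eps]][\bx]$ that is congruent to $f$ modulo $\eps$.
A program \emph{approximates} $f$ if its labels have coefficients in $F((\eps))$ and it computes an approximation of $f$.
This is the usual notion of border complexity, and it contains exact computation as a special case.

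\paragraph{Motivation: Edges count multiplications}
A \emph{homogeneous ABP} of degree $d$, or ABP for short, is a directed acyclic graph with vertex layers $0,\ldots,d$, a source in layer $0$, and a sink in layer $d$.
It has two kinds of edges.
A \emph{constant edge} stays inside a vertex layer and carries an element of $R$.
A \emph{linear edge} leads from some vertex layer $i-1$ to vertex layer $i$ and carries an element of $R[\bx]_1$; these edges form \emph{edge layer} $i$.
The weight of a path is the product of its labels, and the ABP computes the total weight of the paths from the source to the sink.
Its \emph{width} is the size of the largest of the vertex layers $1,\ldots,d-1$.
For $f\in R[\bx]_d$ let
\[
w(f)\ =\ \text{the least width},\qquad \ec(f)\ =\ \text{the least number of linear edges}
\]
of an ABP that computes $f$.
Evaluating an ABP takes one nonscalar multiplication per linear edge.
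The \emph{edge complexity} $\ec$ charges for these multiplications and for nothing else.
A lower bound on $\ec$ therefore also bounds the total number of edges, and the number of variable occurrences in an ABP whose labels are single variables.

\paragraph{Motivation: One layer at a time is not enough}
A layer with $r$ vertices or $r$ edges writes $f$ as a sum of $r$ products.
The standard method bounds the length of every such sum from below and adds up over the layers \cite{Kum19,GGIL22}.
For the determinant this stops at $n^2$, because expanding along one row takes only $n$ products.

The picture changes if we expand along $k$ rows.
This places $\det_n$ in the ideal generated by the $k\times k$ minors of these rows.
The minors involve only $kn$ variables, but there are $\binom nk$ of them.
In contrast, layer $k$ of the ABP in \cite{Ike25} places $\det_n$ in an ideal generated by at most $n^2$ forms of degree $k$, with no comparable restriction on the variables.
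We show that few generators and few variables cannot be had together.

\paragraph{Main results: A converse to the Laplace expansion}
Let $z_1,\ldots,z_m$ be linear forms in the entries of $X_n$, and let $p_1,\ldots,p_r\in F[z_1,\ldots,z_m]$ be forms of degree $k$.
Theorem~\ref{thm:laplace} states that
\begin{equation}
\tag{Thm.~\ref{thm:laplace}}
\det_n\in\langle p_1,\ldots,p_r\rangle\quad\Longrightarrow\quad r\ \geq\ \frac12\Big(\frac{n^2}{20m}\Big)^{k}.
\end{equation}
The Laplace expansion has $m=kn$ and $r=\binom nk\leq(e\,n^2/m)^k$, so for these parameters only the constants can be improved.

Any $k$ consecutive layers of an ABP for $\det_n$ give such an ideal.
If they have few edges, then the ideal has few generators and involves few linear forms, which the theorem forbids.
This gives our first main result (Corollary~\ref{cor:main}): over every $R$ and for all $n\geq16$,
\[
\ec(\det_n)\ \geq\ \frac{n^3}{320\log_2 n}.
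\]
Each layer of Ikenmeyer's ABP is a single matrix product, so over a field $\ec(\det_n)\leq n^{\omega+1+o(1)}$, where $\omega$ is the exponent of matrix multiplication (Proposition~\ref{pro:upper}).
Hence the exponent of $\ec(\det_n)$ lies between $3$ and $\omega+1$, and a lower bound with a larger exponent than ours would prove $\omega>2$.
General division-free circuits are polynomially smaller, as they compute $\det_n$ in size $O(n^{2.7})$ \cite{KV04}.

In \S\ref{sec:corollaries} we extend the bound to border complexity, to unlayered affine programs whose formal degree is close to $n$, and to all $\chi_{n,d}$ with $d\geq2$.
The number of vertices needed for $\det_n$ remains open, and so does the case of unrestricted formal degree; see Open Problem~\ref{prob:open}.

Our second result concerns the determinantal complexity $\dc(f)$, the least size of a matrix of affine linear polynomials with determinant $f$.
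Over fields, forms of degree $d$ satisfy $w(f)\leq\xi(d)\cdot\dc(f)$ for a polynomial $\xi$; see \cite{CKV24} and \cite[Prop.~7.5]{Ike25}.
Open Problem~7.6 of \cite{Ike25} asks whether some function $\xi$ works over all commutative rings.
Theorem~\ref{thm:rings} shows that none does, already for $d=2$.

\section{Corollaries}
\label{sec:corollaries}

We first derive the lower bounds from Theorem~\ref{thm:laplace}, whose proof is in \S\ref{sec:laplace}.
We start with a statement about short stretches of a program.

\begin{corollary}[Consecutive layers]\label{cor:window}
Let an ABP of width $w$ compute or approximate $\det_n$ over a field, and let $2\leq k\leq n$.
Then the following hold for any $k$ consecutive edge layers.
\begin{enumerate}
\item[(a)] They contain at least $\frac1{20}\,n^{2-4/(k+2)}$ linear edges.
\item[(b)] Their labels span a space of dimension at least $\frac1{20}\,n^2\,(2w^2)^{-1/k}$.
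\end{enumerate}
\end{corollary}
\begin{proof}
Let the edge layers be $i+1,\ldots,i+k$, and let $f$ be the computed polynomial.

(a) Let $z_1,\ldots,z_m$ be the labels of the $m$ linear edges in these layers.
For an edge $e$ in layer $i+1$ and an edge $e'$ in layer $i+k$, let $p_{e,e'}$ be the total weight of the paths that begin with $e$ and end with $e'$.
It is a form of degree $k$ in $z_1,\ldots,z_m$.
A path from the source to the sink uses exactly one edge from each edge layer.
Grouping the paths by $(e,e')$ shows that $f$ lies in the ideal generated by the $p_{e,e'}$.
There are at most $m^2/2$ pairs, so Theorem~\ref{thm:laplace} gives $m^2\geq(n^2/(20m))^k$. Therefore
\begin{equation}\label{eq:solve}
m\ \geq\ (n^2/20)^{k/(k+2)}\ \geq\ \tfrac1{20}\,n^{2-4/(k+2)}.
\end{equation}

(b) Now let $z_1,\ldots,z_m$ be a basis of the span of the labels.
Group the paths by their first vertex $y$ in vertex layer $i$ and their last vertex $y'$ in vertex layer $i+k$.
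If $i=0$, then $y$ is the source, and if $i+k=n$, then $y'$ is the sink. So there are at most $w^2$ groups.
The contribution of a group is a multiple of the total weight of the paths from $y$ to $y'$, which is a form of degree $k$ in $z_1,\ldots,z_m$.
Theorem~\ref{thm:laplace} gives $2w^2\geq(n^2/(20m))^k$.
\end{proof}

By part (b), an ABP of polynomial width must read $n^2/40$ independent linear forms in every stretch of $O(\log n)$ layers.

\begin{corollary}[The almost cubic lower bound]\label{cor:main}
Over every nonzero commutative ring and for all $n\geq16$ we have
\[
\ec(\det_n)\ \geq\ \frac{n^3}{320\log_2n}.
\]
Over a field, an ABP that approximates $\det_n$ also has at least this many linear edges.
\end{corollary}
\begin{proof}
We may work over a field. Put $k=\lfloor4\log_2n\rfloor$.
Then $2\leq k\leq n$ and $n^{4/(k+2)}\leq2$.
By Corollary~\ref{cor:window}(a), any $k$ consecutive edge layers contain at least $n^2/40$ linear edges.
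There are $\lfloor n/k\rfloor\geq n/(8\log_2n)$ disjoint such stretches.
\end{proof}

An \emph{affine ABP} is any directed acyclic graph with a source, a sink, and labels of degree at most $1$. No layering is required.
Its \emph{formal degree} is the largest number of nonconstant labels on a path from the source to the sink.

\begin{corollary}[Small formal degree]\label{cor:affine}
Let $n\geq16$ and $\Delta\geq0$ be integers.
An affine ABP of formal degree at most $n+\Delta$ that computes $\det_n$ over a nonzero commutative ring, or approximates it over a field, has at least
\[
\frac{n^3}{80\,(\Delta+4\log_2n)}
\]
edges with nonconstant labels.
\end{corollary}
\begin{proof}
We may work over a field and assume that every edge lies on a path from the source to the sink.
Define the \emph{level} of a nonconstant edge $e$ as the largest number of nonconstant edges on a path that starts at the source and ends with $e$.
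Levels lie in $\{1,\ldots,n+\Delta\}$ and increase strictly along every path.

A \emph{marked path} is a path on which some nonconstant edges are marked.
Its weight is the product of the linear parts of the marked labels and the constant parts of all other labels.
Let $f$ be the degree $n$ component of the computed polynomial, which is again an approximation of $\det_n$.
It is the total weight of the marked paths from the source to the sink with exactly $n$ marks.

Put $k=\lfloor4\log_2n\rfloor$, and let $J\subseteq\{1,\ldots,n+\Delta\}$ be an interval of $k+\Delta$ levels.
Let $z_1,\ldots,z_m$ be the linear parts of the labels of the $m$ edges with level in $J$.
Only $n-k$ levels lie outside $J$, so a path with $n$ marks has at least $k$ marked edges with level in $J$.
Let $e$ be the first and $e'$ the $k$-th of them.
Every marked edge between $e$ and $e'$ has its level in $J$, so the subpath from $e$ to $e'$ has exactly $k$ marks.

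Let $p_{e,e'}$ be the total weight of all marked paths with $k$ marks that begin with the marked edge $e$ and end with the marked edge $e'$.
This is a form of degree $k$ in $z_1,\ldots,z_m$.
Exchanging the subpath from $e$ to $e'$ for any other path counted by $p_{e,e'}$ changes neither the number of marks nor the pair $(e,e')$.
Hence the paths with a given pair $(e,e')$ contribute a multiple of $p_{e,e'}$ to $f$.
There are at most $m^2/2$ pairs, because $e$ has a smaller level than $e'$.
As in \eqref{eq:solve} we get $m\geq n^2/40$.
Finally, there are $\lfloor\frac{n+\Delta}{k+\Delta}\rfloor\geq\frac n{2(k+\Delta)}$ disjoint intervals $J$.
\end{proof}

The bound in Corollary~\ref{cor:affine} is superquadratic whenever the formal degree is $n+o(n)$.
We end this section with the bivariate form of the result.
Let $\mathsf R_n$ denote the tensor rank of $n\times n$ matrix multiplication over $R$.

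\begin{corollary}[All coefficients of the characteristic polynomial]\label{cor:chi}
Over every nonzero commutative ring, for $n\geq32$ and $2\leq d\leq n$, we have
\[
\frac{d\,n^2}{1280\log_2n}\ \leq\ \ec(\chi_{n,d})\ \leq\ d\cdot\mathsf R_n .
\]
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{pro:upper}.
If $d\geq n/2$, set all variables outside the top left $d\times d$ block to zero. This turns $\chi_{n,d}$ into $\det_d$, and Corollary~\ref{cor:main} applies.
The range $d<n/2$ is easier.
The polynomial $\chi_{n,d}$ lies in the ideal generated by the labels of any one edge layer. After passing to a field, Proposition~\ref{pro:smalld} shows that each of the $d$ layers has at least $n^2/32$ edges.
\end{proof}

\section{Related work}
\label{sec:relwork}

\paragraph{Lower bounds for ABPs}
Kumar \cite{Kum19} proved a quadratic lower bound for homogeneous ABPs computing $x_1^n+\cdots+x_n^n$, and \cite{CKSV22} removed homogeneity for layered programs.
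These proofs need a singular locus of large codimension, whereas that of the determinant has codimension $4$.
Gesmundo, Ghosal, Ikenmeyer and Lysikov \cite{GGIL22} describe an ABP as a chain of ideals, one for each vertex layer, and bound the layers separately by the degree-restricted strength.
We take the viewpoint of ideals from these works, but our ideals belong to stretches of layers.
Chen and Zhao \cite{CZ26} proved that $\det_p$ has strength $p$ for every prime $p$, which gives $p(p-1)$ vertices for homogeneous ABPs.

Recent lower bounds on determinantal complexity, which are quadratic for power sums \cite{She26,KV26} and cubic for the permanent \cite{Ope26}, apply to unrestricted affine ABPs.
They do not help here, since $\dc(\det_n)=n$.

\paragraph{The determinant in other models}
Kalorkoti \cite{Kal85} showed that formulas for $\det_n$ with variables and constants at the leaves have size $\Omega(n^3)$.
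His count of leaves does not cover ABPs, which reuse intermediate results, nor does it allow linear forms for free.
Nisan \cite{Nis91} proved an exponential bound for noncommutative ABPs, and his argument applies to ABPs that read one row in each layer.
Corollary~\ref{cor:window}(b) extends this phenomenon to layers that read arbitrary small spaces of linear forms.
Cutting a program into segments that each miss most of the input is a classical idea for oblivious branching programs; see \cite{AM88} and, for ABPs, \cite{AFSSV18}.

\paragraph{Shifted partial derivatives and spaces of matrices}
Our proof combines two known techniques.
Comparing the Hilbert functions of ideals of derivatives is Kayal's method of shifted partial derivatives \cite{Kay12}.
Gupta, Kamath, Kayal and Saptharishi \cite{GKKS14} applied it to the determinant by counting monomials that are divisible by the diagonal of a minor, and we count in the same way.
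The passage from a space of matrices to a matching among its pivot positions is due to Meshulam \cite{Mes85}.

What we add is the choice of the ideal and of the directions.
We differentiate only in directions that a given stretch of the ABP does not read.
Its ideal is closed under these derivatives, so we can take $\Omega(n)$ of them without creating any new generators.
The work then lies in showing that an arbitrary space of directions of small codimension still produces enough minors.

\section{Preliminaries}
\label{sec:prelim}

A \emph{position} is a pair $e=(a,b)$ with $1\leq a,b\leq n$, and $\partial_e$ is the partial derivative with respect to $x_e=x_{a,b}$.
For $Y\in F^{n\times n}$ put $\partial_Y=\sum_eY_e\,\partial_e$.
If $z$ is a linear form, then $\partial_Yz=z(Y)$.
The product rule therefore gives the following.
\begin{equation}\label{eq:closed}
\begin{minipage}{0.85\textwidth}
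If an ideal $I\subseteq F[\bx]$ is generated by elements of $F[z_1,\ldots,z_m]$, and if $z_1(Y)=\cdots=z_m(Y)=0$, then $\partial_YI\subseteq I$.
\end{minipage}
\end{equation}

\subsection{The density of an ideal}

For a homogeneous ideal $I\subseteq F[\bx]$ and a real number $0<t<1$, define the \emph{density}
\[
\delta_t(I)\ =\ (1-t)^{n^2}\sum_{D\geq0}\dim(I_D)\,t^D .
\]
This is the Hilbert series of $I$, normalized so that $\delta_t(F[\bx])=1$.
If $I$ is generated by $r$ forms of degree $k$, then $\dim I_D\leq r\dim F[\bx]_{D-k}$, and hence
\begin{equation}\label{eq:densityupper}
\delta_t(I)\ \leq\ r\,t^k .
\end{equation}

Fix a monomial order, and let $\LM(I)$ be the set of leading monomials of the nonzero elements of $I$.
This set is closed under taking multiples, and by Gaussian elimination it has exactly $\dim I_D$ elements of degree $D$.
Let $\mu$ be a random monomial whose $n^2$ exponents are independent, each taking the value $j\geq0$ with probability $(1-t)t^j$.
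A given monomial of degree $D$ is drawn with probability $(1-t)^{n^2}t^D$, so
\begin{equation}\label{eq:densityprob}
\delta_t(I)\ =\ \Pr[\mu\in\LM(I)].
\end{equation}
Each variable divides $\mu$ with probability $t$, independently of the others.

\subsection{Pivots}

Let $\nu$ be an integer-valued function on the positions.
It grades $F[\bx]$ by giving $x_e$ the \emph{$\nu$-degree} $\nu(e)$.
Let $P$ be a set of positions on which $\nu$ is injective.
The \emph{pivot} of a nonzero matrix $Y$ supported on $P$ is the position $e$ with $Y_e\neq0$ for which $\nu(e)$ is smallest.
The pivots of a linear space of such matrices are the pivots of its nonzero elements.

\begin{lemma}\label{lem:pivot}
Let $L$ be a linear space of matrices supported on $P$.
\begin{enumerate}
\item[(a)] $L$ has exactly $\dim L$ pivots.
\item[(b)] Let $f$ be homogeneous for the $\nu$-degree, and let $e_1,\ldots,e_j$ be pivots of $L$ such that $g:=\partial_{e_1}\cdots\partial_{e_j}f\neq0$.
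Then there are $Y_1,\ldots,Y_j\in L$ such that $g$ is the component of largest $\nu$-degree of $\partial_{Y_1}\cdots\partial_{Y_j}f$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), bring a basis of $L$ into echelon form.
For (b), choose $Y_i\in L$ with pivot $e_i$ and entry $1$ at $e_i$.
Then $\partial_{Y_i}$ is $\partial_{e_i}$ plus a combination of operators $\partial_e$ with $\nu(e)>\nu(e_i)$.
The operator $\partial_e$ lowers the $\nu$-degree by $\nu(e)$.
So in the expansion of $\partial_{Y_1}\cdots\partial_{Y_j}f$, every nonzero term other than $g$ has smaller $\nu$-degree than $g$.
\end{proof}

\section{The Converse Laplace Theorem}
\label{sec:laplace}

\begin{theorem}[Converse Laplace Theorem]\label{thm:laplace}
Let $F$ be a field and $m,k\geq1$.
Let $z_1,\ldots,z_m$ be linear forms in the entries of $X_n$, and let $p_1,\ldots,p_r\in F[z_1,\ldots,z_m]$ be forms of degree $k$.
If the ideal $\langle p_1,\ldots,p_r\rangle\subseteq F[\bx]$ contains $\det_n$, then
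\[
r\ \geq\ \frac12\Big(\frac{n^2}{20m}\Big)^k .
\]
The same bound holds if the $z_i$ and $p_i$ are defined over $F((\eps))$ and the ideal that the $p_i$ generate in $F((\eps))[\bx]$ contains an approximation of $\det_n$.
\end{theorem}

By \eqref{eq:densityupper}, an ideal with few generators of large degree has small density.
The next proposition gives the opposite estimate.

\begin{proposition}\label{pro:dense}
Let $m\geq1$ and assume that $t:=20m/n^2<1$.
Let $L\subseteq F^{n\times n}$ be a subspace of codimension at most $m$.
Let $I\subseteq F[\bx]$ be a homogeneous ideal with $\det_n\in I$ and $\partial_YI\subseteq I$ for all $Y\in L$.
Then $\delta_t(I)\geq\frac12$.
\end{proposition}
\begin{proof}
Put $\nu(a,b)=na+b$.
This function is injective on the set of all positions.
Every minor of $X_n$ is homogeneous for the $\nu$-degree, because all its monomials use the same rows and the same columns.
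By Lemma~\ref{lem:pivot}(a), at most $m$ positions are not pivots of $L$.
Call a row or column \emph{heavy} if it contains more than $n/4$ of these positions, and \emph{light} otherwise.
The number $u$ of heavy rows and the number $v$ of heavy columns satisfy
\begin{equation}\label{eq:heavy}
u,v\ \leq\ \frac{4m}n\ =\ \frac{tn}5\ <\ \frac n5 .
\end{equation}

\smallskip\noindent\emph{Step 1: The monomial order.}
Order the rows so that the heavy ones come first, and order the columns so that the heavy ones come last.
In this arrangement $X_n$ has the block form
\[
\begin{array}{r|cc}
 & \text{light columns} & \text{heavy columns}\\ \hline
\text{heavy rows} & U & *\\
\text{light rows} & * & V
\end{array}
\]
The function $\nu$ and the pivots are left unchanged.
We compare monomials first by their $\nu$-degree.
We break ties lexicographically, where the variables are listed row by row in the new arrangement and earlier variables are larger.
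The leading monomial of a minor is then the product of its diagonal entries in the new arrangement.

\smallskip\noindent\emph{Step 2: Minors that cover the heavy rows and columns.}
Let $A$ be a set of $u+v$ rows that contains all heavy rows, and let $B$ be a set of $u+v$ columns that contains all heavy columns.
Let $g$ be the minor with rows $A$ and columns $B$; the empty minor is $1$.
We claim that the leading monomial of $g$ lies in $\LM(I)$.

Let $j=n-u-v$, so that $j\geq n/2$ by \eqref{eq:heavy}.
Consider the bipartite graph on the $j$ rows outside $A$ and the $j$ columns outside $B$ whose edges are the pivots of $L$.
All these rows and columns are light, so each has at most $n/4\leq j/2$ non-neighbors on the other side.
Hence a nonempty set of at most $j/2$ rows has at least $j/2$ neighbors, and a set of more than $j/2$ rows has all $j$ columns as neighbors.
By Hall's theorem there is a perfect matching $e_1,\ldots,e_j$.
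We have $\partial_{e_1}\cdots\partial_{e_j}\det_n=\pm g$.
By Lemma~\ref{lem:pivot}(b), there are $Y_1,\ldots,Y_j\in L$ such that $\pm g$ is the component of largest $\nu$-degree of
\[
\partial_{Y_1}\cdots\partial_{Y_j}\det_n\ \in\ I .
\]
This element of $I$ has the same leading monomial as $g$, which proves the claim.

\smallskip\noindent\emph{Step 3: A random monomial contains such a diagonal.}
Let $\mu$ be the random monomial from \eqref{eq:densityprob}.
We scan the columns of the block $U$ from left to right and keep a current row, which initially is the first one.
In each column we inspect the variable in the current row.
If it divides $\mu$, we select it and advance to the next row.
In either case we advance to the next column.
The scan succeeds as soon as $u$ variables have been selected, and it fails if the columns run out before that.

No variable is inspected twice, so the inspections are independent trials with success probability $t$.
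In an unlimited sequence of such trials, the expected waiting time for $u$ successes is $u/t$.
By \eqref{eq:heavy} we have $u/t\leq n/5$, and $U$ has $n-v\geq4n/5$ columns.
By Markov's inequality, the scan fails with probability at most $1/4$.

We scan the block $V$ in the same way with the roles of rows and columns exchanged, in order to select one variable in each of its $v$ columns.
This scan also fails with probability at most $1/4$.

Suppose that both scans succeed.
The block $V$ lies below and to the right of $U$, so the $u+v$ selected positions increase strictly in both coordinates.
They are therefore the diagonal of a submatrix of size $u+v$, and this submatrix uses all heavy rows and all heavy columns.
By Steps 1 and 2, the product of the selected variables lies in $\LM(I)$.
It divides $\mu$, so $\mu\in\LM(I)$.
This happens with probability at least $1/2$, and \eqref{eq:densityprob} completes the proof.
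\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
Put $t=20m/n^2$.
If $t\geq1$, the claim follows from $r\geq1$, so assume $t<1$.
Let $I=\langle p_1,\ldots,p_r\rangle$, and let $L$ be the space of matrices on which $z_1,\ldots,z_m$ vanish.
By \eqref{eq:closed} we have $\partial_YI\subseteq I$ for all $Y\in L$.
In the exact case, Proposition~\ref{pro:dense} and \eqref{eq:densityupper} give
\[
\tfrac12\ \leq\ \delta_t(I)\ \leq\ r\,t^k,
\]
which is the claimed bound.

In the approximate case, $I$ and $L$ are defined over $K=F((\eps))$. Let $O=F[[\eps]]$.
For a subspace $W\subseteq K^N$, let $\overline W\subseteq F^N$ be the reduction of $W\cap O^N$ modulo $\eps$.
The quotient $O^N/(W\cap O^N)$ is torsion-free, so $W\cap O^N$ is a direct summand of $O^N$, and $\dim_F\overline W=\dim_KW$.
Thus $\overline L$ has codimension at most $m$, and $\overline I=\bigoplus_D\overline{I_D}$ is a homogeneous ideal of $F[\bx]$ with $\delta_t(\overline I)=\delta_t(I)\leq rt^k$.
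The ideal $\overline I$ contains $\det_n$.
It is closed under $\partial_Y$ for $Y\in\overline L$, as one sees by lifting $Y$ to $L\cap O^{n\times n}$ and the given polynomial to $I\cap O[\bx]$.
Proposition~\ref{pro:dense}, applied to $\overline I$ and $\overline L$, again gives $\frac12\leq rt^k$.
\end{proof}

The application to ABPs has two limits.
A single edge layer between two sets of $n$ vertices can already read all $n^2$ variables, so the theorem gives no superlinear bound on the width.
And in a program of large formal degree, the terms of degree $n$ can pass through any short stretch by using only the constant parts of its labels.

\begin{openproblem}\label{prob:open}
Does every homogeneous ABP for $\det_n$ have $n^{3-o(1)}$ vertices?
Does every affine ABP for $\det_n$ have $n^{3-o(1)}$ edges, regardless of its formal degree?
\end{openproblem}

\section{Width and determinantal complexity over rings}
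\label{sec:rings}

We now answer \cite[Open Problem~7.6]{Ike25}.
The idea is that nilpotent scalars can remove all but one term from \eqref{eq:charpoly}.

\begin{theorem}\label{thm:rings}
Let $F$ be a field, $s\geq2$, and $R=F[\alpha,\beta]/\langle\alpha^{s-1},\beta^3\rangle$.
Then $f=\det(\alpha I_s+\beta X_s)$ is a quadratic form over $R$ with
\[
\dc(f)\leq s\qquad\text{and}\qquad w(f)\geq\frac{s(s-1)}{12}.
\]
Conversely, every quadratic form $f$ over any commutative ring satisfies $w(f)\leq\dc(f)^2$.
\end{theorem}
\begin{proof}
By \eqref{eq:charpoly} we have $f=\sum_d\alpha^{s-d}\beta^d\chi_{s,d}=\eta\,\chi_{s,2}$, where $\eta=\alpha^{s-2}\beta^2\neq0$.
The bound $\dc(f)\leq s$ holds by definition.

An ABP of width $w$ gives linear forms $g_i,h_i$ over $R$ with $f=\sum_{i=1}^wg_ih_i$.
Let $q=\binom s2$.
Consider the $q\times q$ matrix whose entry at $((a,b),(a',b'))$, for $a<b$ and $a'<b'$, is the coefficient of $x_{a,b}\,x_{b',a'}$ in $f$.
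This matrix is $-\eta I_q$.
Each product $g_ih_i$ contributes a sum of two matrices of the form column times row.
Hence multiplication by $\eta$ on $R^q$ factors through $R^{2w}$, and $\eta R^q$ is a quotient of a submodule of $R^{2w}$.

We now count generators over the principal ideal domain $F[\alpha]$.
The module $R$ is generated by $1,\beta,\beta^2$, so $R^{2w}$ is generated by $6w$ elements, and so is every quotient of a submodule.
On the other hand $\alpha\eta=\beta\eta=0$, so $\eta R^q$ is an $F$-vector space of dimension $q$ on which $\alpha$ acts as zero.
It needs $q$ generators, and therefore $6w\geq q$.

For the converse, let $f=\det(M_0+M_1)$ with $s\times s$ matrices $M_0$ of constants and $M_1$ of linear forms.
Comparing the components of degree $2$ shows that $f$ is a quadratic form in the $s^2$ entries of $M_1$.
It is thus a sum of $s^2$ products of two linear forms.
\end{proof}

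\section{Appendix}
\label{sec:appendix}

This appendix supplies the two routine ingredients of Corollary~\ref{cor:chi}.

\subsection{The gradient ABP with fast matrix multiplication}

\begin{proposition}\label{pro:upper}
For $1\leq d\leq n$ we have $\ec(\chi_{n,d})\leq d\cdot\mathsf R_n$ over every commutative ring.
In particular, $\ec(\det_n)\leq n^{\omega+1+o(1)}$ over every field.
\end{proposition}
\begin{proof}
Write the top left $i\times i$ block of $X_n$ as $(L_i\,|\,C_i)$, where $C_i$ is its last column.
For $0\leq j<i\leq n$, let $r_{i,j}$ be the row vector with entries $\partial\chi_{i,j+1}/\partial x_{a,i}$ for $1\leq a\leq i$.
Then $r_{i,0}=(0,\ldots,0,1)$, and the proof of \cite[Thm.~6.1]{Ike25} shows that for $j\geq1$,
\[
r_{i,j}\ =\ \Big(-r_{i,j-1}L_i\ \Big|\ \sum_{l=j}^{i-1}r_{l,j-1}C_l\Big),
\qquad
\chi_{n,j}\ =\ \sum_{l=j}^nr_{l,j-1}C_l .
\]
Let $Q_j$ be the $n\times n$ matrix whose row $i$ is $r_{i,j}$ followed by zeros if $i>j$, and is zero otherwise.
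For $i\geq j$, row $i$ of $Q_{j-1}X_n$ begins with $(r_{i,j-1}L_i\,|\,r_{i,j-1}C_i)$.
So $\chi_{n,j}$ and all entries of $Q_j$ are integer linear combinations of the entries of $Q_{j-1}X_n$.

Take a bilinear algorithm $QX=\sum_{\rho=1}^{\mathsf R_n}\varphi_\rho(Q)\,\psi_\rho(X)\,\Gamma_\rho$ with linear forms $\varphi_\rho,\psi_\rho$ and constant matrices $\Gamma_\rho$.
In vertex layer $j-1$, constant edges compute the values $\varphi_\rho(Q_{j-1})$.
Each of them is sent along one linear edge with label $\psi_\rho(X_n)$.
In vertex layer $j$, constant edges combine the results into $Q_j$ and $\chi_{n,j}$.
After $d$ layers we have computed $\chi_{n,d}$.
\end{proof}

\subsection{Coefficients of small degree}

\begin{proposition}\label{pro:smalld}
Let $2\leq d\leq n/2$.
If $\chi_{n,d}\in\langle z_1,\ldots,z_m\rangle$ for linear forms $z_i$ over a field, then $m\geq n^2/32$.
\end{proposition}
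\begin{proof}
Suppose $m<n^2/32$.
Put $\nu(a,b)=2^a-2^b$.
This function is injective on the off-diagonal positions, and $\chi_{n,d}$ is homogeneous of $\nu$-degree $0$.
Let $L$ be the space of matrices with zero diagonal on which all $z_i$ vanish.
By Lemma~\ref{lem:pivot}(a), at most $m$ off-diagonal positions are not pivots of $L$.
Call two distinct indices $a,b$ adjacent if both $(a,b)$ and $(b,a)$ are pivots.
Call an index good if fewer than $n/4$ other indices are non-adjacent to it.
At most $8m/n<n/4$ indices are not good.

We greedily choose a path on $d-1$ good indices.
This is possible, because at each step we must avoid fewer than $n/4$ indices that are not good, fewer than $n/4$ non-neighbors, and fewer than $n/2$ used indices.
Likewise, some unused index is adjacent to both ends of the path.
We obtain pivots $e_1,\ldots,e_d$ that form a directed cycle, so $\partial_{e_1}\cdots\partial_{e_d}\chi_{n,d}=\pm1$.
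By Lemma~\ref{lem:pivot}(b), there are $Y_1,\ldots,Y_d\in L$ for which the constant $\partial_{Y_1}\cdots\partial_{Y_d}\chi_{n,d}$ is nonzero.
By \eqref{eq:closed} it lies in the proper ideal $\langle z_1,\ldots,z_m\rangle$, a contradiction.
\end{proof}

\end{document}
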